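# ATTAINABILITY OF THE INFORMATION BOUND BY MULTIVARIATE HODGES–LEHMANN ESTIMATES AND THEIR LINEAR COMBINATIONS

Claude

*Autonomous unpublished manuscript*

> The $m$th order Hodges–Lehmann estimate is the spatial median of the means of all subsamples of size $m$. We study how close these estimates come to the information bound at bounded densities on $R^d$ with finite Fisher information (positive exactly on an interval if $d=1$). The estimate of order $m$ attains the bound at exactly one density, up to location and scale. At the standard normal, the best linear combination of the first $M$ orders has an excess variance of exact order $M^{-1-d/2}(M!)^{-2}$. For spherical densities with finite variance and a nondecreasing $p\ge0$, the condition $Ee^{p(|X|)}<\infty$ guarantees that linear combinations approach the bound if and only if $\int_1^\infty p(r)r^{-2}\,dr=\infty$. When the integral converges, we construct smooth unimodal densities that satisfy the condition and at which every combination of finitely many orders has efficiency below a prescribed $\varepsilon$. At a positive continuous elliptical density that is not spherical, the bound can be approached only if the density is normal.

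*Key words and phrases.* Hodges–Lehmann estimate, spatial median, asymptotic efficiency, Fisher information, normal scale mixtures, logarithmic integral.

**1. Introduction.** The sample median is asymptotically efficient at the double exponential distribution, and the estimate of Hodges and Lehmann (1963) is efficient at the logistic distribution. Chaudhuri (1992) placed both in a family indexed by a dimension $d$ and an order $m$, by taking the spatial median of the means of all subsamples of size $m$. He obtained a Bahadur representation for these estimates. Extending a computation of Brown (1983), he also showed that their efficiency at the spherical normal distribution increases with $d$ and with $m$. It is natural to ask how much of the information in a sample this family can recover.

Möttönen, Oja and Tienari (1997) computed efficiencies of the associated tests of orders 1 and 2 at normal and $t$ distributions, and Möttönen, Oja and Serfling (2005) studied procedures of higher order. Magyar and Tyler (2011) examined the loss suffered by the spatial median at elliptical distributions [see Möttönen, Nordhausen, Oja and Radojicic (2023) for a review of the case $m=2$]. Estimates whose order grows with the sample size were treated by Minsker (2024) and, for the halfspace median, by Minsker and Yao (2026). As far as we know, a distribution at which the $m$th order estimate is efficient has been identified only for $m=1$ and for $(d,m)=(1,2)$, and the joint efficiency of all orders has not been determined.

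Under symmetry, the information bound can be attained by estimating the score function [Beran (1974), Stone (1975), Bickel (1982)]. It can also be approached by combining simple statistics, such as quantiles [Chernoff, Gastwirth and Johns (1967)], values of the empirical characteristic function [Feuerverger and McDunnough (1981)] or moments [Newey (1988)]. We borrow from these papers the principle that combinations succeed when the score lies in the closed span of the influence functions. In our problem the influence functions are built from convolution powers of the density itself, and their span depends on the density in a delicate way.

Our standing assumptions are boundedness and finite information, with a positivity condition when $d=1$. We show first that each order is efficient at exactly one location-scale family, and we find the exact rate at which combinations of the first $M$ orders approach the bound at the standard normal. Our main results concern all orders together at spherical densities. Combinations approach the bound whenever the density is log-concave or is a normal scale mixture. Yet there are smooth unimodal densities, with all moments finite, at which the whole family recovers an arbitrarily small fraction of the information. Among distributions with finite variance, we determine exactly which conditions of the form $Ee^{p(|X|)}<\infty$, with $p$ nondecreasing, exclude such examples. A final theorem shows that spherical symmetry cannot be weakened to elliptical symmetry.

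**2. Notation and definitions.** Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $R^d$, $d\ge1$. Put $S_m=X_1+\dots+X_m$ and $S_0=0$. The estimate $\hat\theta_n^{(m)}$ minimizes
$$\sum_{1\le i_1<\dots<i_m\le n}\left|m^{-1}(X_{i_1}+\dots+X_{i_m})-\theta\right|,$$
and it estimates the spatial median $\theta^{(m)}$ of $S_m/m$. When a single order is considered, we translate $f$ so that $\theta^{(m)}=0$. Several orders are considered together only when $f(x)=f(-x)$, and then every $\theta^{(m)}$ is 0.

Write $U(x)=x/|x|$, with $U(0)=0$, and let $P(x)=|x|^{-1}\{I_d-U(x)U(x)^T\}$ be its Jacobian matrix. For $d\ge2$ put $D^{(m)}=EP(S_m/m)$. For $d=1$ let $D^{(m)}$ be twice the density of $S_m/m$ at 0. Define
$$U^{(m)}(x)=EU(x+S_{m-1}),\qquad \psi_m=m[D^{(m)}]^{-1}U^{(m)},\qquad V_m=E\psi_m\psi_m^T.$$
Functions inside an expectation are evaluated at $X$ unless an argument is shown. The score is $\ell=-\nabla f/f$, and the information matrix is $\mathcal I=E\ell\ell^T$.

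A *combination* is a finite sum $\sum W_m\hat\theta_n^{(m)}$ with fixed $d\times d$ matrices satisfying $\sum W_m=I_d$. Its influence function is $\psi=\sum W_m\psi_m$, and its *dispersion matrix* is $E\psi\psi^T$.

Suppose that $f$ is spherical. Let $\mathcal H$ be the Hilbert space of vector fields $g\in L_2(f)$ such that $g(Ox)=Og(x)$ for every orthogonal $O$, with inner product $\langle g,g'\rangle=d^{-1}E(g\cdot g')$. For such fields $Egg'^T=\langle g,g'\rangle I_d$. Both $\ell$ and $\psi_m$ belong to $\mathcal H$. For a set $\mathcal M$ of positive integers, define
$$v(f,\mathcal M)=\inf\Big\|\sum_{m\in\mathcal M}w_m\psi_m\Big\|^2,\qquad \operatorname{eff}(f,\mathcal M)=\frac1{\|\ell\|^2\,v(f,\mathcal M)},$$
where the infimum is over finitely supported real weights with sum 1. We write $\operatorname{eff}(f)$ when all orders are allowed. Lemma 5.3 shows that matrix weights give no further gain.

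Finally, fix a unit vector $u_0$. For an integrable radial function $q$, put $\hat q(t)=\int q(x)\cos(t\,u_0\cdot x)\,dx$, and let $\phi=\hat f$.

**3. Main results.** The following condition is in force throughout.

ASSUMPTION 3.1. The density $f$ is bounded, and $\sqrt f$ has a square integrable weak gradient. If $d=1$, the set on which the continuous version of $f$ is positive is an interval.

Under this assumption $D^{(m)}$ is positive definite and
$$\hat\theta_n^{(m)}=n^{-1}\sum_{i=1}^n\psi_m(X_i)+o_P(n^{-1/2}).$$
For $d\ge2$ this follows from Theorem 3.2 of Chaudhuri (1992) by projecting the $U$-statistic. For $d=1$ see Serfling (1984). Hence $\sqrt n$ times a combination is asymptotically normal, with the dispersion matrix defined above.

THEOREM 3.2. *For every $d\ge1$ and $m\ge1$, there is exactly one probability density $f=f_{d,m}$ on $R^d$ such that*
$$f(x)=f(0)\exp\big[-E\{|x+S_{m-1}|-|S_{m-1}|\}\big],\tag{1}$$
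*where $S_{m-1}$ is formed from $f$ itself. It is a log-concave scale mixture of spherical normal densities. Under Assumption* 3.1, *and without any symmetry assumption, $V_m=\mathcal I^{-1}$ if and only if $f$ equals $f_{d,m}$ up to location and scale. At $f_{d,m}$, the matrix $V_k-V_m$ is positive definite for every $k\ne m$.*

THEOREM 3.3. *If $f$ is the standard normal density on $R^d$, then, as $M$ tends to $\infty$ with $d$ fixed,*
$$v(f,\{1,\dots,M\})-1\sim\frac{\Gamma(1+d/2)}{\pi\,M^{1+d/2}\,(M!)^2}.$$

THEOREM 3.4. *Let $f$ be spherical and satisfy Assumption* 3.1. *Then $\operatorname{eff}(f,\mathcal M)=1$ in each of the following cases.*

(a) *$\mathcal M$ is infinite and $Ee^{c|X|}<\infty$ for some $c>0$.*

(b) *$\sum_{m\in\mathcal M}1/m=\infty$ and $\phi$ is strictly decreasing on $[0,\infty)$.*

(c) *$\sum_{m\in\mathcal M}1/m=\infty$, $E|X|^2<\infty$ and $\int_1^\infty r^{-2}\log\Pr(|X|\ge r)\,dr=-\infty$.*

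The next theorem shows that the tail condition in (c) is sharp, and that almost all the information can be lost without it.

THEOREM 3.5. *Let $d\ge1$ and $\varepsilon>0$. Let $p\ge0$ be nondecreasing on $[0,\infty)$, with $\int_1^\infty p(r)r^{-2}\,dr<\infty$. There is a spherical density $f$ satisfying Assumption* 3.1 *such that:*

(a) *$f$ is positive, infinitely differentiable, strictly decreasing in $|x|$ and within $\varepsilon$ of the standard normal density in $L_1$;*

(b) *all moments of $f$ are finite and $Ee^{p(|X|)}<\infty$;*

(c) *$\operatorname{eff}(f)<\varepsilon$, so that every combination has dispersion matrix at least $\varepsilon^{-1}\mathcal I^{-1}$.*

These two theorems and Markov's inequality give the following corollary.

COROLLARY 3.6. *Let $p\ge0$ be nondecreasing. The equality $\operatorname{eff}(f)=1$ holds for all spherical $f$ satisfying Assumption* 3.1, *$E|X|^2<\infty$ and $Ee^{p(|X|)}<\infty$ if and only if $\int_1^\infty p(r)r^{-2}\,dr=\infty$.*

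THEOREM 3.7. *Let $d\ge2$, and let $f$ be a positive continuous density satisfying Assumption* 3.1 *that is elliptically symmetric about* 0 *but not spherical. There is a sequence of combinations whose dispersion matrices converge to $\mathcal I^{-1}$ if and only if $f$ is normal.*

**4. Remarks and discussion.**

REMARK 1. The density $f_{d,1}$ is proportional to $e^{-|x|}$, and $f_{1,2}$ is the logistic density. In the logistic case the mixture property is due to Andrews and Mallows (1974). Thus $f_{d,2}$ plays the part of the logistic density for the spatial Hodges–Lehmann estimate.

Theorem 3.2 limits both monotonicity statements in Proposition 5.10 of Chaudhuri (1992). Among log-concave normal scale mixtures, any prescribed order can be strictly better than all the others. The gain from treating independent coordinates jointly can also be reversed at every order. Let $X$ have $d\ge2$ independent coordinates with density $f_{1,m}$. The coordinatewise estimate of order $m$ is then efficient. The joint density is not spherical, since its logarithm is asymptotic to $-\sum|x_j|$, so $V_m\ne\mathcal I^{-1}$. Both matrices are scalar by symmetry. Hence the multivariate estimate has strictly larger asymptotic variance in every coordinate.

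REMARK 2. At the standard normal, the estimate of order $M$ alone has excess variance asymptotic to $1/\{(2d+4)M^2\}$. Theorem 3.3 says that the lower orders, although each is less efficient, make this excess factorially small, and it gives the exact limit to the improvement. For $d=2$, formula (6) below gives the variances 1.273 and 1.035 for orders 1 and 2, and 1.022 for $1.293\,\hat\theta_n^{(2)}-0.293\,\hat\theta_n^{(1)}$.

REMARK 3. Among spherical densities satisfying Assumption 3.1, Theorem 3.4(a) covers all log-concave ones. For example, the orders $10,100,1000,\dots$ suffice at $f_{d,1}$, where the efficient order is 1. Part (b) covers all normal scale mixtures, including the Cauchy and $t$ distributions. In Corollary 3.6, a function $p$ growing like $r/\log r$ suffices, while one growing like $r/(\log r)^2$ does not.

REMARK 4. The idea behind Theorem 3.5 is that a combination sees a frequency $t$ only through the value $\phi(t)$; see (4) below. We arrange that $\phi$ repeats on a low band of frequencies the values it takes on a high band, and that the high band carries nearly all the information. A combination that uses the high band must then use the low band too, which contributes mostly variance. Light tails prevent such a construction. Indeed, multiplying the density in Theorem 3.5 by $e^{-c|x|^2}$ and normalizing restores $\operatorname{eff}(f)=1$, however small $c>0$ is.

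REMARK 5. The lower bounds also apply to random weights that sum to $I_d$ and converge in probability to constants. By the delta method, they apply to any translation equivariant function of finitely many $\hat\theta_n^{(m)}$ that vanishes and is differentiable at the origin. In all our results the orders are fixed before $n$ tends to $\infty$, and the best weights depend on $f$. We make no claim about orders that grow with $n$.

**5. Proofs of the results.** We use two classical theorems. The first is due to Müntz [Rudin (1987), Theorem 15.26] and the second to Beurling [Koosis (1988), Chapter VII].

FACT 5.1. If $\Lambda$ is a set of positive integers with $\sum_{k\in\Lambda}1/k=\infty$, the functions $y^k$, $k\in\Lambda$, span a dense subspace of $\{Q\in C[0,1]:Q(0)=0\}$.

FACT 5.2. Let $\nu$ be a finite signed measure on $R$ with $\int_1^\infty r^{-2}\log|\nu|([r,\infty))\,dr=-\infty$. If its Fourier transform vanishes on an interval of positive length, then $\nu=0$.

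We also use the following identity, in which $\xi$ is uniform on the unit sphere:
$$U(y)=b_d\,E\{\xi\operatorname{sign}(\xi\cdot y)\},\qquad b_d=1/E|\xi\cdot u_0|.\tag{2}$$

LEMMA 5.3. *We have $EU^{(m)}\ell^T=D^{(m)}/m$, and the influence function $\psi$ of a combination satisfies*
$$E\psi\psi^T-\mathcal I^{-1}=E(\psi-\mathcal I^{-1}\ell)(\psi-\mathcal I^{-1}\ell)^T.\tag{3}$$
*Suppose that $f$ is spherical, and let $\Pi$ be the projection onto the closed span of $\{U^{(m)}:m\in\mathcal M\}$ in $\mathcal H$. Then $\operatorname{eff}(f,\mathcal M)=\|\Pi\ell\|^2/\|\ell\|^2$, and every combination of orders in $\mathcal M$ has dispersion matrix at least $v(f,\mathcal M)I_d$.*

PROOF. Since $\nabla f$ is integrable, the map $y\mapsto\int U^{(m)}(x)f(x-y)\,dx=EU(S_m+y)$ has Jacobian matrix $EU^{(m)}\ell^T$ at 0. This Jacobian also equals $D^{(m)}/m$, directly if $d=1$ and by Lemma 5.3 of Chaudhuri (1992) if $d\ge2$. Thus $E\psi\ell^T=I_d$, which gives (3).

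In the spherical case, scalar weights with sum 1 produce exactly those $\psi$ in the span for which $\langle\psi,\ell\rangle=1$. Hence $v(f,\mathcal M)=\|\Pi\ell\|^{-2}$. For matrix weights and a unit vector $a$, write $W_m^Ta=w_ma+a_m$ with $a_m\cdot a=0$. Then $\sum w_m=1$, and $a\cdot\psi$ is the sum of the uncorrelated variables $a\cdot\sum w_m\psi_m$ and $\sum a_m\cdot\psi_m$. Its variance is therefore at least $v(f,\mathcal M)$. □

LEMMA 5.4. *Let $f$ be spherical. For $g\in\mathcal H$ put $s_g(t)=E\{(u_0\cdot g)\sin(t\,u_0\cdot X)\}$. There is $c_d>0$ such that, for every $m\ge1$,*
$$\langle g,U^{(m)}\rangle=c_d\int_0^\infty s_g(t)\,\phi(t)^{m-1}\,\frac{dt}t,\tag{4}$$
*the integral being improper at both ends. If $s_g\equiv0$, then $g=0$. If $gf=-\nabla q$ with $q$ radial and integrable, then $s_g(t)=t\hat q(t)$. In particular $s_\ell(t)=t\phi(t)$, so that $\phi(t)=O(1/t)$.*

PROOF. By (2) and rotational invariance,
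$$E\{g(X_1)\cdot U(S_m)\}=b_dE\{(u_0\cdot g(X_1))\operatorname{sign}(u_0\cdot S_m)\}.$$
The integrals $(2/\pi)\int_a^b\sin(ty)\,dt/t$ converge boundedly to $\operatorname{sign}y$ as $a\to0$ and $b\to\infty$. By symmetry, $E\{(u_0\cdot g(X_1))\sin(t\,u_0\cdot S_m)\}=s_g(t)\phi(t)^{m-1}$. This proves (4).

The Fourier transform of $gf$ is an equivariant vector field, so its value at $y$ is $is_g(|y|)U(y)$. This gives the second assertion. The third is an integration by parts. □

PROPOSITION 5.5. *Equation* (1) *has a solution that is a normal scale mixture.*

PROOF. Let $Z$ be a standard normal vector. Let $\mathcal K$ be the set of laws of $\tau Z$, where $\tau\ge0$ is independent of $Z$ and $E\tau\le K$. This set is convex and weakly compact. A sum of $m-1$ independent vectors with law $\mu\in\mathcal K$ is distributed as $\tau'Z$, with $E\tau'\le mK$. Define
$$\Phi_\mu(x)=E\{|x+\tau'Z|-|\tau'Z|\}.$$

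The function $r\mapsto E|ru_0+Z|-E|Z|$ is even and convex, has a positive second derivative at 0 and is asymptotic to $r$. It is therefore at least $cr^2/(1+r)$ for $r\ge0$, with some $c\in(0,1]$. Scaling and Jensen's inequality give
$$\Phi_\mu(x)\ge\frac{c|x|^2}{|x|+mK}.\tag{5}$$
Let $T\mu$ be the law with density proportional to $e^{-\Phi_\mu}$.

From $|y|=(4\pi)^{-1/2}\int_0^\infty(1-e^{-s|y|^2})s^{-3/2}\,ds$ we obtain
$$\Phi_\mu(x)=(4\pi)^{-1/2}E\int_0^\infty(1+2s\tau'^2)^{-d/2}\Big\{1-\exp\Big(-\frac{s|x|^2}{1+2s\tau'^2}\Big)\Big\}s^{-3/2}\,ds.$$
This has the form $\int(1-e^{-s|x|^2})\,\nu(ds)$ for a positive measure $\nu$. Hence $e^{-\Phi_\mu(x)}$ is the Laplace transform, evaluated at $|x|^2$, of a probability on $[0,\infty)$ [Feller (1971), Section XIII.7]. By (5) this probability has no atom at 0. Thus $T\mu$ is a normal scale mixture.

Let $Y$ have law $T\mu$, and put $\rho=E|Y|$. Convexity and integration by parts give $E\Phi_\mu(Y)\le E\{Y\cdot\nabla\Phi_\mu(Y)\}=d$. The right side of (5) is convex in $|x|$, so $c\rho^2\le d(\rho+mK)$. For large $K$ this forces $\rho\le KE|Z|$, and then $T$ maps $\mathcal K$ into itself.

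Weak convergence of $\mu$ implies pointwise convergence of $\Phi_\mu$, because $y\mapsto|x+y|-|y|$ is bounded and continuous. By (5) and dominated convergence, $T$ is continuous. The Schauder–Tychonoff theorem now provides a fixed point. □

Every solution of (1) is positive and log-concave, and its score is $U^{(m)}$, which has length at most 1. By dominated convergence $\log f(x)\sim-|x|$, so Assumption 3.1 holds and all moments are finite. Also $EU(S_m)=E\ell=0$, so that $\theta^{(m)}=0$.

The next proof adapts to $m$-fold sums the transport argument that McCann (1997) used for pairwise interaction energies.

PROPOSITION 5.6. *Equation* (1) *has at most one solution.*

PROOF. Let $f$ and $g$ be solutions, with scores $\ell_f$ and $\ell_g$. Let $T$ be the map of Knothe (1957) carrying $f$ to $g$. Its coordinate $T_j$ depends only on $x_1,\dots,x_j$. As a function of $x_j$, it is the increasing map between the corresponding conditional distributions. All the conditional densities are positive and continuous, so $\tau_j=\partial T_j/\partial x_j$ exists and is positive. The corresponding derivative of $T^{-1}$ at $T(x)$ is $1/\tau_j(x)$.

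Put $Y=T(X)$. Both $T_jf$ and $T_j\,\partial f/\partial x_j$ are integrable. Integration by parts along almost every line parallel to the $j$th axis, and the same argument for $T^{-1}$, give
$$E\{\ell_f(X)\cdot Y\}=\sum_jE\tau_j,\qquad E\{\ell_g(Y)\cdot X\}=\sum_jE\tau_j^{-1}.$$
Since $E\{\ell_f(X)\cdot X\}=E\{\ell_g(Y)\cdot Y\}=d$, it follows that
$$E[\{\ell_f(X)-\ell_g(Y)\}\cdot(X-Y)]=\sum_jE(2-\tau_j-\tau_j^{-1}).$$

Let $S_m'=\sum_{i\le m}T(X_i)$. By (1) and exchangeability, the left side equals
$$m^{-1}E[\{U(S_m)-U(S_m')\}\cdot(S_m-S_m')],$$
which is nonnegative because the norm is convex. Each integrand $2-\tau_j-\tau_j^{-1}$ is nonpositive, so $\tau_1=1$. Thus the first marginals of $f$ and $g$ differ by a translation.

The argument applies in every orthonormal coordinate system. By the Cramér–Wold theorem, $f$ and $g$ agree once they are centered at their means. Both have $\theta^{(m)}=0$, so $f=g$. □

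PROOF OF THEOREM 3.2. The assertions about (1) have been proved. At $f_{d,m}$ we have $\ell=U^{(m)}$, so $\psi_m=\mathcal I^{-1}\ell$ by Lemma 5.3 and $V_m=\mathcal I^{-1}$. This equality is preserved by changes of location and scale.

Conversely, suppose that $V_m=\mathcal I^{-1}$. By (3), $\nabla f=-fAU^{(m)}$ almost everywhere, where $A=m\mathcal I[D^{(m)}]^{-1}$. The functions $\log(f+\epsilon)$, $\epsilon>0$, therefore have a common Lipschitz constant. Hence $f$ has a positive version, and $AU^{(m)}=-\nabla\log f$.

Let $d\ge2$. The gradient fields $x\mapsto AU^{(m)}(Rx)$ converge boundedly to $AU(x)$ for $x\ne0$ as $R\to\infty$. The limit must have a symmetric Jacobian, so $A(I_d-uu^T)$ is symmetric for every unit vector $u$. Averaging over $u$ shows that $A$ is symmetric. Then $Auu^T$ is symmetric, so every $u$ is an eigenvector and $A=aI_d$. This conclusion is trivial for $d=1$. In both cases $a>0$, because $A$ is a product of positive definite matrices. Integrating $\nabla\log f=-aU^{(m)}$ shows that the density of $aX$ solves (1).

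Finally, suppose that $V_k=V_m$ at $f_{d,m}$. Then $\psi_k=\psi_m$ by (3), so $U^{(k)}$ is a multiple of $U^{(m)}$. Their behavior at infinity shows that they are equal. Formula (4) with $g=\ell$ gives $\int_0^\infty\phi^k=\int_0^\infty\phi^m<\infty$. For a normal scale mixture $0<\phi<1$ on $(0,\infty)$, so $k=m$. As $V_k$ and $V_m$ are scalar matrices, the last assertion follows. □

PROOF OF THEOREM 3.3. Put $r=(mk)^{-1/2}$. Then $E(U^{(m)}\cdot U^{(k)})=E\{U(Z)\cdot U(Z')\}$, where $Z$ and $Z'$ are jointly normal standard vectors with cross-covariance $rI_d$. By (2) and Sheppard's formula this equals $(2b_d^2/\pi)E\{T\arcsin(rT)\}$, where $T=\xi\cdot u_0$. With $(a)_j$ denoting the rising factorial, we have
$$\frac{2b_d^2}\pi=(E|Z|)^2,\qquad ET^{2j}=\frac{(1/2)_j}{(d/2)_j},\qquad\langle U^{(m)},\ell\rangle=\frac{E|Z|}{d\sqrt m}.$$
Expanding the arcsine gives
$$\langle\psi_m,\psi_k\rangle=\sum_{j\ge0}\frac{a_j}{(mk)^j},\qquad a_j=\frac{\{(1/2)_j\}^2}{(1+d/2)_j\,j!}.\tag{6}$$
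For $k=m$ this is the variance found by Chaudhuri (1992). The $a_j$ decrease, $a_0=1$, and $a_j\sim\pi^{-1}\Gamma(1+d/2)j^{-1-d/2}$.

Consider the real Hilbert space of series $C(z)=\sum_{j\ge1}c_jz^j$ with norm $\|C\|_*^2=\sum c_j^2/a_j$. These series converge absolutely on the closed unit disc. The evaluations at $1,1/2,\dots,1/M$ are linearly independent, and their Gram matrix is $G=(\langle\psi_m,\psi_k\rangle-1)_{m,k\le M}$. Minimizing $w^TGw$ subject to $\sum w_m=1$ gives $v(f,\{1,\dots,M\})-1=1/\Lambda_M$, where
$$\Lambda_M=\mathbf 1^TG^{-1}\mathbf 1=\min\{\|C\|_*^2:C(1/m)=1,\ 1\le m\le M\}.$$
We must show that $\Lambda_M\sim(M!)^2/a_M$.

Let
$$B(z)=\prod_{m=2}^M\frac{1/m-z}{1-z/m}.$$
Then $B(0)=1/M!$ and $|B|=1$ on the unit circle. Every admissible $C$ satisfies $1-C=M!\,BH$, where $H$ is bounded and analytic in the disc and $H(0)=1$. Let $\beta_j$ be the Taylor coefficients of $BH$, and let $h\ge1$ be the norm of $H$ in the Hardy space $H^2$. Then
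$$\sum_{j\ge0}\beta_j^2=h^2,\qquad\|C\|_*^2=(M!)^2\sum_{j\ge1}\beta_j^2/a_j.$$

Fix $0<\epsilon<1$. On $|z|=1/2$ we have $|B|\le\prod_{m=2}^M(1/2+1/m)=O(M^22^{-M})$. Consequently
$$\sum_{j\le(1-\epsilon)M}\beta_j^2\le4^{(1-\epsilon)M}\sum_j\beta_j^24^{-j}=O(M^44^{-\epsilon M})\,h^2,$$
uniformly in $C$. Hence $\Lambda_M\ge\{1-o(1)\}(M!)^2/a_{\lfloor(1-\epsilon)M\rfloor}$.

For the reverse bound take $H(z)=1-L^{-1}(z+\dots+z^L)$, with $L=\lceil\sqrt M\rceil$. Since $H(0)=1$ and $H(1)=0$, the function $C=1-M!\,BH$ is admissible, and $h^2=1+1/L$. On $|z|=3/2$ the $m$th factor of $B$ has modulus at most $(3/2)\{1+O(1/m)\}$. Cauchy's estimate gives $|\beta_j|\le M^{O(1)}(3/2)^{M+L-j}$, so that $\sum_{j>(1+\epsilon)M}\beta_j^2/a_j\to0$. Hence $\Lambda_M\le\{1+o(1)\}(M!)^2/a_{\lfloor(1+\epsilon)M\rfloor}$. Letting $\epsilon$ tend to 0 completes the proof. □

PROOF OF THEOREM 3.4. Let $g\in\mathcal H$ be orthogonal to $U^{(m)}$ for every $m\in\mathcal M$, and write $s=s_g$. By Lemmas 5.3 and 5.4, it suffices to show that $s\equiv0$. Note that $s$ is bounded and continuous, and that $\sup_{t\ge t_0}|\phi(t)|<1$ for every $t_0>0$.

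In case (a), $E(|g|e^{c|X|/2})<\infty$, so $s$ is real analytic. Suppose that $s\not\equiv0$. After changing the sign of $g$ if necessary, both $s$ and $\phi$ are positive on some interval $(0,t_0]$. Let $\rho=\sup_{t\ge t_0}|\phi(t)|$, and choose $\rho_1\in(\rho,1)$. The part of the integral in (4) over $(0,t_0]$ is at least a positive constant times $\rho_1^m$. Since $\phi(t)=O(1/t)$, the remaining part is $O(\rho^{m-2})$. The integral is therefore positive for all large $m$, a contradiction.

In cases (b) and (c), there is $t_0>0$ such that $\phi$ is positive and strictly decreasing on $[0,t_0]$ and $|\phi(t)|\le\phi(t_0)$ for $t\ge t_0$. In case (b) every $t_0$ will do. In case (c) every small $t_0$ will do, because $\phi''(0)<0$.

By passing to a subset of $\mathcal M$ whose reciprocals still have a divergent sum, we may assume that its members exceed 2 and have the same parity. Then $\varsigma=(\operatorname{sign}\phi)^{m-1}$ does not depend on $m\in\mathcal M$. For $Q\in C[0,1]$, put $\tilde Q(y)=\int_0^yQ$ and
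$$L(Q)=\int_0^{t_0}s(t)\,\tilde Q(\phi(t))\,\frac{dt}t+\int_{t_0}^\infty s(t)\,\varsigma(t)\,\tilde Q(|\phi(t)|)\,\frac{dt}t.$$
The second integral is bounded by a constant times $\sup|Q|$, because $\phi(t)=O(1/t)$. For the first, note that
$$\int_0^ts(u)\,\frac{du}u=E\Big\{(u_0\cdot g)\int_0^{t\,u_0\cdot X}\frac{\sin y}y\,dy\Big\}$$
is bounded and continuous on $[0,t_0]$, while $\tilde Q\circ\phi$ has total variation at most $\sup|Q|$ there. Integration by parts gives a bound of the same form. Thus $L$ is a bounded linear functional.

By (4), $L$ vanishes at $y^{m-2}$ for $m\in\mathcal M$. By Fact 5.1 it vanishes whenever $Q(0)=0$. In particular we may take for $\tilde Q$ any continuously differentiable function with compact support in $(\phi(t_0),1)$, and then the second integral is zero. Since $\phi$ maps $(0,t_0)$ homeomorphically onto this interval, $s=0$ on $(0,t_0)$. This settles case (b).

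In case (c), define $\nu(A)=E\{(u_0\cdot g)1_A(u_0\cdot X)\}$. Its Fourier transform is $is$, and
$$|\nu|([r,\infty))\le\|g\|\,\{\Pr(|X|\ge r)\}^{1/2}.$$
Fact 5.2 gives $\nu=0$, so $s\equiv0$. □

We now prepare the construction for Theorem 3.5. Replacing $p(r)$ by $p(r)+\sqrt r$, we may assume that $p(r)\ge\sqrt r$. Monotonicity and the convergence of the integral imply that $p(r)=o(r)$.

To obtain unimodality we work in $R^N$, where $N=d+2$. A radial function $g(|\cdot|)$ on $R^N$ has the marginal
$$\bar g(x)=2\pi\int_{|x|}^\infty g(r)\,r\,dr,\qquad\text{with}\quad\nabla\bar g(x)=-2\pi g(|x|)\,x,\qquad x\in R^d.\tag{7}$$
The functions $g$ and $\bar g$ have the same transform $\hat g$. We call the support of $\hat g$ in $[0,\infty)$ the *spectrum* of $g$, and we put $[g]=\int_0^\infty\hat g(t)^2\,dt$. Write $g_a(x)=a^{-N}g(x/a)$, so that $\widehat{g_a}(t)=\hat g(at)$. Let $\omega_a$ be the uniform probability on the sphere of radius $a$ in $R^N$. Its marginal is uniform on the ball of radius $a$ in $R^d$.

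Let $\mathcal A$ be the class of measurable radial functions $g$ on $R^N$ such that $|g(x)|\exp\{bp(b|x|)\}$ is bounded for every $b>0$. It contains the centered spherical normal densities. It is closed under sums, dilations and convolution with $\omega_a$. For $g,g'\in\mathcal A$,
$$\sup_{0<a\le1}|g_a*g'(x)|\le\|g\|_1\sup_{|y|\ge|x|/2}|g'(y)|+\|g'\|_\infty\int_{|y|\ge|x|/2}|g|,\tag{8}$$
and the right side belongs to $\mathcal A$. In particular $\mathcal A$ is closed under convolution. Its members with bounded spectrum are Schwartz functions.

LEMMA 5.7. (a) *There is a probability density $\zeta\in\mathcal A$, with spectrum in $[0,1]$, that is the convolution of a nonnegative function with a normal density.*

(b) *Every $g\in\mathcal A$ has a majorant $g^+\ge|g|$ in $\mathcal A$ that has spectrum in $[0,1]$ and is again such a convolution.*

(c) *There is $\chi\in\mathcal A$ with $\hat\chi=1$ on $[0,2]$ and $\hat\chi=0$ on $[4,\infty)$.*

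PROOF. For (a) we use an infinite product, as in Ingham (1934). Choose $r_j\ge j$ with $\int_{r_j}^\infty jp(jr)r^{-2}\,dr\le2^{-j}$, and put $p^*(r)=\sum_{j\ge1}jp(jr)1\{r\ge r_j\}$. Let $\rho_n=\inf\{r:p^*(r)\ge n\}$. Then
$$\sum_{n\ge1}\rho_n^{-1}=\int_0^\infty\lfloor p^*(r)\rfloor r^{-2}\,dr\le1.$$
Hence
$$H(y)=\prod_{n\ge1}\frac{\sin(ey/\rho_n)}{ey/\rho_n}$$
is the characteristic function of a bounded random variable. Each factor with $n\le p^*(|y|)$ has modulus at most $1/e$, so $|H(y)|\le\exp\{1-p^*(|y|)\}$. The rotational average of $\prod_{i\le N}H(x_i)^2$ is therefore a nonnegative, nonzero member of $\mathcal A$ with bounded spectrum. Convolve it with a normal density, dilate and normalize.

For (b), take a sufficiently large multiple of $g^\#*\zeta$, where $g^\#(x)=\sup\{|g(y)|:|y|\ge|x|-1\}$. This works because $g^\#(x-z)\ge|g(x)|$ for $|z|\le1$.

For (c), multiply $\zeta/\zeta(0)$ by the inverse Fourier transform of the indicator of the ball of radius 3. □

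LEMMA 5.8. *There is $c_d'>0$ such that, for every $a>0$ and every $g\in\mathcal A$ with bounded spectrum,*
$$\lim_{h\to0}h\int_{R^d}\big|\nabla\,\overline{\omega_a*g_h}\,\big|^2=c_d'\,a^{-d-1}[g].$$

PROOF. The transform of $\omega_1$ is a constant times $t^{-d/2}J_{d/2}(t)$, where $J_{d/2}$ is the Bessel function. By Plancherel's theorem, the expression under the limit is a constant times
$$a^{-d-1}\int_0^\infty(at/h)\,J_{d/2}(at/h)^2\,\hat g(t)^2\,dt.$$
The function $uJ_{d/2}(u)^2$ is bounded, and it equals $(2/\pi)\cos^2\{u-(d+1)\pi/4\}+o(1)$ as $u\to\infty$. The Riemann–Lebesgue lemma completes the proof. □

PROOF OF THEOREM 3.5. Let $F_0$ be the convolution of the standard normal density on $R^N$ with $\zeta_{a_0}$. Take $a_0\le1/2$ so small that $\bar F_0$ is within $\varepsilon/2$ of the standard normal density in $L_1$. We shall choose four parameters $R,\delta,\gamma,h$, in this order. The positive constants $c$ and $C$ depend on none of them. All majorants are those of Lemma 5.7(b).

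*Step 1: the kernels.* For large $R$, put
$$\eta=\zeta_{1/R}-\zeta_{1/R}*\chi.$$
Its spectrum lies in $[2,R]$, and $[\eta]\ge\int_4^R\hat\zeta(t/R)^2\,dt\ge cR$. By (8), there is a single majorant $\kappa>0$ for the functions $\zeta_{1/R}*\chi$, $R\ge1$. Thus $\kappa+\eta\ge0$, and $\kappa$ does not depend on $R$.

Given $R$, let $\lambda$ be a single majorant for the functions $\kappa_\delta*\chi_{1/R}$, $0<\delta\le1$. Choose $\delta<1/(2R)$ with $\delta[\lambda]\le1$, and put
$$\kappa'=\kappa_\delta-\kappa_\delta*\chi_{1/R}+\lambda.$$
Then $\kappa'\ge\kappa_\delta$, so $\kappa'+\eta_\delta\ge0$. The spectrum of $\kappa'$ lies in $[0,1]\cup[2R,1/\delta]$, and $[\kappa']\le C/\delta$.

Let $G(r)=\sup_{|y|\ge r}(\kappa+\kappa'+|\eta|+|\eta_\delta|)(y)$, and let $K$ be a majorant of $x\mapsto G(|x|/2)$. By (7),
$$\bar K(x)\ge3\pi|x|^2G(|x|).\tag{9}$$

*Step 2: the density.* For $\gamma>0$ and $0<h\le a_0$, define
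$$W=\omega_1*\eta_h,\qquad L=K+\omega_1*\kappa_h+\omega_\delta*\kappa'_h,$$
$$F=F_0+\gamma(L+W+W_\delta),\qquad F_1=F_0+\gamma\{L+(1+\delta^{-1})W\}.$$
Since $W_\delta=\omega_\delta*(\eta_\delta)_h$, we have
$$F=F_0+\gamma\{K+\omega_1*(\kappa+\eta)_h+\omega_\delta*(\kappa'+\eta_\delta)_h\}\ge F_0+\gamma K.$$
The integral of the expression in braces does not depend on $h$. Its marginal is bounded uniformly in $h$, because $\omega_1$ and $\omega_\delta$ have bounded marginal densities. We can therefore choose $\gamma$ so that, for all $h$,
$$\sup\bar F\le2\sup\bar F_0,\qquad z:=\int F\le1+\varepsilon/4.$$
Put $f=\bar F/z$ and $q=\bar F_1/z$. As $F$ is a positive member of $\mathcal A$ with bounded spectrum, (7) shows that $f$ has properties (a) and (b).

*Step 3: a substitute for the score.* The spectra of $W$ and $W_\delta$ lie in $[2/h,R/h]$ and $[2/(h\delta),R/(h\delta)]$, respectively. The spectrum of $F_0+\gamma L$ lies in $[0,1/h]\cup[2R/h,1/(h\delta)]$. These three sets are disjoint. Hence, for every $m\ge1$,
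$$\int_0^\infty(\hat q-\phi)\,\phi^{m-1}\,dt=\Big(\frac\gamma z\Big)^m\Big\{\frac1\delta\int_0^\infty\hat W(t)^m\,dt-\int_0^\infty\hat W(\delta t)^m\,dt\Big\}=0.$$
Let $g=-\nabla q/f$. Step 4 verifies that $g$ and $\ell$ are square integrable, and in particular that Assumption 3.1 holds. By Lemma 5.4, $g-\ell$ is then orthogonal to every $U^{(m)}$. Thus $\Pi\ell=\Pi g$, and Lemma 5.3 gives
$$\operatorname{eff}(f)\le\frac{\|g\|^2}{\|\ell\|^2}=\frac{\int|\nabla\bar F_1|^2/\bar F}{\int|\nabla\bar F|^2/\bar F}.\tag{10}$$

*Step 4: the two integrals.* The functions $\bar F_0$ and $\bar K$ are convolutions with normal densities, so they have finite Fisher information. Since $\bar F\ge\bar F_0+\gamma\bar K$, the integrals of $|\nabla\bar F_0|^2/\bar F$ and $|\nabla\bar K|^2/\bar F$ are bounded uniformly in $h$.

Every other term of $F$ or $F_1$ is a multiple of $\omega_a*k_h$, with $a\le1$ and $k\in\{\kappa,\kappa',\eta,\eta_\delta\}$. For $|x|\ge2$ we have $|\omega_a*k_h(x)|\le h^{-N}G(|x|/(2h))$. By (7), (9) and the monotonicity of $G$,
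$$\int_{|x|\ge2}\frac{|\nabla\,\overline{\omega_a*k_h}\,|^2}{\bar F}\le\frac C\gamma\,h^{-2N}\int_{|x|\ge2}G\Big(\frac{|x|}{2h}\Big)\,dx.$$
The right side is finite and tends to 0 with $h$, because $G$ decreases faster than every power. On $|x|\le2$ we have $\bar F\ge\bar F_0\ge c$. Both integrals in (10) are therefore finite, and Lemma 5.8 gives
$$\limsup_{h\to0}h\int\frac{|\nabla\bar F_1|^2}{\bar F}\le C\gamma^2\big([\kappa]+\delta^{-d-1}[\kappa']+\delta^{-2}[\eta]\big)\le C\gamma^2\delta^{-d-2}\big(1+\delta^d[\eta]\big).$$

For the denominator, use $\bar F\le C$ and retain in Plancherel's formula only the spectrum of $W_\delta$. Lemma 5.8 gives
$$\liminf_{h\to0}h\int\frac{|\nabla\bar F|^2}{\bar F}\ge c\gamma^2\delta^{-d-1}[\eta_\delta]=c\gamma^2\delta^{-d-2}[\eta].$$
Consequently
$$\limsup_{h\to0}\operatorname{eff}(f)\le C\big([\eta]^{-1}+\delta^d\big)\le C/R.$$
Taking $R>C/\varepsilon$ at the outset and $h$ small at the end proves that $\operatorname{eff}(f)<\varepsilon$. The rest of (c) follows from Lemma 5.3. □

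PROOF OF THEOREM 3.7. After a rotation, write $X=\Sigma^{1/2}Y$, where $Y$ has a spherical density $f_0$ and $\Sigma$ is diagonal with $\Sigma_{11}>\Sigma_{22}$. Let $H_m(t)=E\operatorname{sign}(t+u_0\cdot\Sigma^{-1/2}S_{m-1})$.

In (2), put $u=U(\Sigma^{1/2}\xi)$. This vector has density proportional to $(u^T\Sigma^{-1}u)^{-d/2}$ on the sphere, and $|\Sigma^{1/2}\xi|=(u^T\Sigma^{-1}u)^{-1/2}$. Hence
$$\Sigma^{1/2}U^{(m)}(\Sigma^{1/2}y)=\int u\,H_m(u\cdot y)\,\mu(du),\tag{11}$$
where $\mu$ has density proportional to $(u^T\Sigma^{-1}u)^{-(d+1)/2}$.

If $f$ is normal, take $Y$ to be standard normal. Then $\{\pi(m-1)/2\}^{1/2}H_m(t)$ converges to $t$ and is bounded in modulus by $|t|$. By (11), scalar multiples of $U^{(m)}$ converge in $L_2(f)$ to a nonsingular linear function. Since $\psi_m=(EU^{(m)}\ell^T)^{-1}U^{(m)}$, it follows that $\psi_m(x)\to x$ in $L_2(f)$. Thus $V_m\to\mathcal I^{-1}$.

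For the converse, exchanging $u_1$ and $u_2$ shows that $\int u_1^2\,d\mu>\int u_2^2\,d\mu$. We can therefore choose $(i,j)=(1,2)$ or $(2,1)$ so that
$$\beta=\int u_1^2u_2^2\,d\mu\Big/\int u_i^2\,d\mu\ne\frac1{d+2}.$$
The cubic form $Q(u)=u_i(u_j^2-\beta|u|^2)$ then satisfies
$$\int u\,Q(u)\,\mu(du)=0,\qquad E\{\xi_iQ(\xi)\}=\frac1d\Big(\frac1{d+2}-\beta\Big)\ne0.$$

Let $a$ be a smooth radial function with compact support. Derivatives in directions orthogonal to $u$ integrate to zero against a function of $u\cdot y$. Hence, for $|u|=1$,
$$\int H_m(u\cdot y)\,Q(\nabla)a(y)\,dy=Q(u)\int H_m(y_1)\,\partial_1^3a(y)\,dy.$$
By (11), $\int U^{(m)}(\Sigma^{1/2}y)\,Q(\nabla)a(y)\,dy=0$ for every $m$.

Suppose that the dispersion matrices of a sequence of combinations converge to $\mathcal I^{-1}$. By (3), their influence functions converge to $\mathcal I^{-1}\ell$ in $L_2(f)$. Since $f$ is positive and continuous, they also converge locally in $L_1$. Passing to the limit and integrating by parts gives
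$$\int(\log f_0)\,\partial_iQ(\nabla)a=0.$$
Both $a$ and $f_0$ are radial, so we may replace $\partial_iQ(\nabla)$ by its rotational average, which is $E\{\xi_iQ(\xi)\}\Delta^2$. Thus $\Delta^2\log f_0=0$ as a distribution on $R^d$.

A radial harmonic distribution on $R^d$ is constant. Applying this twice shows that $\log f_0(y)=c_1+c_2|y|^2$. Hence $f$ is normal. □

## REFERENCES

ANDREWS, D. F. and MALLOWS, C. L. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B* **36** 99–102.

BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

BROWN, B. M. (1983). Statistical uses of the spatial median. *J. Roy. Statist. Soc. Ser. B* **45** 25–30.

CHAUDHURI, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. *Ann. Statist.* **20** 897–916.

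CHERNOFF, H., GASTWIRTH, J. L. and JOHNS, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* **38** 52–72.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

FEUERVERGER, A. and McDUNNOUGH, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

HODGES, J. L. and LEHMANN, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34** 598–611.

INGHAM, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9** 29–32.

KNOTHE, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4** 39–52.

KOOSIS, P. (1988). *The Logarithmic Integral* **1**. Cambridge Univ. Press.

MAGYAR, A. and TYLER, D. E. (2011). The asymptotic efficiency of the spatial median for elliptically symmetric distributions. *Sankhyā Ser. B* **73** 165–192.

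McCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

MINSKER, S. (2024). $U$-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Statist. Learn.* **7** 1–39.

MINSKER, S. and YAO, S. (2026). Deviation inequalities for $U$-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

MÖTTÖNEN, J., NORDHAUSEN, K., OJA, H. and RADOJICIC, U. (2023). The asymptotic properties of the one-sample spatial rank methods. arXiv:2308.06264.

MÖTTÖNEN, J., OJA, H. and SERFLING, R. J. (2005). Multivariate generalized spatial signed-rank methods. *J. Statist. Res.* **39** 19–42.

MÖTTÖNEN, J., OJA, H. and TIENARI, J. (1997). On the efficiency of multivariate spatial sign and rank tests. *Ann. Statist.* **25** 542–552.

NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

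RUDIN, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

SERFLING, R. J. (1984). Generalized $L$-, $M$-, and $R$-statistics. *Ann. Statist.* **12** 76–86.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
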